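\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\renewcommand{\tilde}{\widetilde}

\title{A short proof of the stability bound for network indices,\\
without Faber polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entries of a function $f(A)$ of the adjacency matrix are widely used to rank
the nodes of a network. Pozza and Tudisco showed that, when some edges are
modified, the change in $f(A)_{k\ell}$ is exponentially small in the distance
from $k$ to those edges plus the distance from those edges to $\ell$. Their
theorem assumes that $f$ is analytic on a level set around a convex continuum
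containing the fields of values of the original and the modified matrix. Its
proof rests on Faber series and on Beckermann's bound for Faber polynomials of
a matrix. We give a short proof, with the same assumptions and constants, that
needs neither result. We estimate one entry of the difference of the two
resolvents by one average over a circle, and then apply Cauchy's formula. A
one-line change in the argument also lowers the constant.
\end{abstract}

\section{Introduction}
Many measures of the importance of nodes in a network are built by counting
walks. If $A$ is the adjacency matrix and $f$ is a function such as the
exponential or the resolvent, then $f(A)_{kk}$ serves as a centrality score for
the node $k$, and $f(A)_{k\ell}$ measures how well $k$ communicates with
$\ell$; see, e.g., \cite{EH}. Since network data are noisy and evolve in time,
one would like to know which of these scores survive a modification of the
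edges.

An answer was given by Pozza and Tudisco \cite[Theorem 5.3]{PT}. Suppose that a
convex continuum contains the fields of values of $A$ and of the modified
matrix $\tilde A$, and that $f$ is analytic on a level set of its exterior
conformal map. Then $|f(A)_{k\ell}-f(\tilde A)_{k\ell}|$ obeys an explicit bound
that decays exponentially as $k$ and $\ell$ move away from the modified edges.
Their argument follows the Faber polynomial approach to functions of banded
matrices \cite{BR,PS}, and its decisive ingredient is an inequality of
Beckermann \cite{B}. Related estimates are known for Krylov approximations of
low-rank updates \cite{BKS} and for the sensitivity of communicability measures
\cite{S}.

In this work we prove the theorem of Pozza and Tudisco directly. Apart from the
conformal map that appears in the statement, the analytic tools are the maximum
principle, Laurent series and Cauchy's formula. The function $f$ is never
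expanded or approximated, and it enters only in the last step.

Section~\ref{sec:network} fixes the notation. Section~\ref{sec:motivations}
explains which parts of the earlier proof are removed and which ideas are kept.
The proof itself consists of Lemma~\ref{lem:positive} in
Section~\ref{sec:conformal} and of Section~\ref{sec:bound}.
Section~\ref{sec:sharper} derives a smaller constant and a bound for the
resolvent, and Section~\ref{sec:example} tests the exponent on a directed path.

\section{Networks and functions of matrices}\label{sec:network}
Let $G$ be a directed graph on $V=\{1,\dots,N\}$ with positive edge weights. Its
adjacency matrix $A=(a_{ij})$ holds the weight of the edge $(i,j)$ in position
$(i,j)$, and $a_{ij}=0$ if there is no such edge. Undirected graphs correspond
to symmetric $A$. We write $\dist_G(i,j)$ for the least number of edges in a
walk from $i$ to $j$, with $\dist_G(i,i)=0$ and with $\dist_G(i,j)=\infty$ if no
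walk exists. Distances from and to a set of nodes are minima over that set.

A second graph $\tilde G$, with adjacency matrix $\tilde A=(\tilde a_{ij})$,
results from inserting, deleting or reweighting the edges in a set
$\delta E\subseteq V\times V$. Thus $\tilde a_{ij}=a_{ij}$ whenever
$(i,j)\notin\delta E$. Let $S$ be the set of starting points and $T$ the set of
endpoints of the pairs in $\delta E$. Throughout, we fix two nodes $k$ and
$\ell$, possibly equal, and put
\begin{equation}\label{eq:delta}
 \delta=\dist_G(k,S)+\dist_G(T,\ell).
\end{equation}

The field of values $\mathcal F(A)=\{x^*Ax: x\in\mathbb C^N,\ \|x\|_2=1\}$
contains the eigenvalues of $A$. If $\Gamma$ is a positively oriented smooth
Jordan curve around the eigenvalues, and $f$ is analytic on and inside
$\Gamma$, then
\begin{equation}\label{eq:cauchy}
 f(A)=\frac1{2\pi i}\int_\Gamma f(w)\,(wI-A)^{-1}\,dw .
\end{equation}
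This is one of the standard equivalent definitions of $f(A)$; see
\cite[Chapter 1]{H}.

\section{Motivations}\label{sec:motivations}
The proof in \cite{PT} begins with the observation that short walks from $k$ to
$\ell$ do not meet the modified edges. It then imports two results. The first
is the expansion of $f$, and of $f(A)$, in the Faber polynomials $\Phi_n$ of a
continuum $\Omega$ \cite{Su}. The second is the inequality
$\|\Phi_n(A)\|_2\le2$ for convex $\Omega\supseteq\mathcal F(A)$ \cite{B}. That
inequality is in turn proved by representing $\Phi_n(A)$ as an integral over
$\partial\Omega$ against a positive matrix-valued density, and bounding the norm
of the integral. The representation is set up for eigenvalues in the interior
of $\Omega$, and the remaining cases need a limiting argument
\cite[Section 2]{BC}. Among those cases is that of a segment, the natural
choice for undirected graphs.

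Another route is offered by the recent solution of Crouzeix's conjecture (see
\cite{LS}, which also reports an independent proof by Jin). It bounds the
variation by four times the error of the best approximation of $f$ on $\Omega$
by polynomials of degree at most $\delta$. This uses a deeper theorem and still
leaves the approximation error to be estimated.

Our starting point is that the observation on short walks says that one scalar
analytic function, an entry of a difference of resolvents, vanishes to high
order at infinity. Such a function can be estimated directly. This removes the
Faber polynomials, their expansion theorem and all estimates of matrix norms.
Moreover, we integrate only over level curves outside $\Omega$, so corners,
segments and eigenvalues on $\partial\Omega$ need no separate treatment.

The ideas that we keep have a history. The observation on walks is
\cite[Lemma 5.1]{PT}. The positivity of the Hermitian part of a suitably
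rotated resolvent goes back to Delyon and Delyon \cite{DD}. Together with the
device of adding an adjoint term whose integral vanishes, it is the source of
Beckermann's inequality, as it is of our estimate. The scalar ancestor of that
device is Carath\'eodory's coefficient inequality. The function $R$ defined
below is the generating function of the matrices $\Phi_n(A)$, a fact we do not
need; its positivity on the unit circle, for real-analytic boundaries, appears
for instance in \cite{PuT}. Finally, pointwise resolvent estimates are combined
with \eqref{eq:cauchy} in the analysis of Krylov methods in
\cite[Section 5.1]{BKS}, which the conclusion of \cite{PT} suggests adapting to
graphs. We prove everything that we use from these sources.

\section{Conformal maps and the resolvent}\label{sec:conformal}
Let $\Omega$ be a convex continuum, that is, a compact convex subset of
$\mathbb C$ with more than one point. Let $\phi$ be the conformal map of the
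exterior of $\Omega$ onto $\{|z|>1\}$ with $\phi(w)/w\to d>0$ as $w\to\infty$,
and let $\psi$ be its inverse. Since $\phi$ is a homeomorphism between the two
exteriors, $|\phi(w)|\to1$ as $w\to\partial\Omega$.

\begin{lemma}\label{lem:positive}
If $\mathcal F(A)\subseteq\Omega$, then
\[
 R(z)=z\psi'(z)\,\bigl(\psi(z)I-A\bigr)^{-1}
\]
is analytic for $1<|z|\le\infty$, with $R(\infty)=I$, and $R(z)+R(z)^*$ is
positive semidefinite.
\end{lemma}

\begin{proof}
The first two claims hold because the eigenvalues of $A$ lie in $\Omega$ and
the Laurent series of $\psi$ has the form $z/d+c_0+c_1/z+\cdots$.

Fix $a\in\Omega$ and $t>1$. By convexity, if $w\notin\Omega$ then
$w_t=a+t(w-a)\notin\Omega$. Hence $w\mapsto\phi(w)/\phi(w_t)$ is analytic
outside $\Omega$, infinity included. Its modulus is less than $|\phi(w)|$, which
tends to $1$ at $\partial\Omega$. The maximum principle gives
$|\phi(w_t)|\ge|\phi(w)|$. Therefore, for $w=\psi(z)$,
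\begin{equation}\label{eq:starlike}
 0\le\frac{d}{dt}\log|\phi(w_t)|\,\Big|_{t=1}
 =\operatorname{Re}\frac{(w-a)\phi'(w)}{\phi(w)}
 =\operatorname{Re}\frac{\psi(z)-a}{z\psi'(z)} .
\end{equation}
For $a=x^*Ax$ with $\|x\|_2=1$, the last quotient is $x^*R(z)^{-1}x$. So
$R^{-1}+(R^{-1})^*$ is positive semidefinite, and hence so is
$R+R^*=R^*\bigl(R^{-1}+(R^{-1})^*\bigr)R$.
\end{proof}

Inequality \eqref{eq:starlike} is the classical criterion for starlikeness
(see, e.g., \cite{P}), and its derivation above is the usual Schwarz lemma
argument.

\section{Main results}\label{sec:main}

\subsection{The stability bound}\label{sec:bound}
The graph enters only through the following lemma.

\begin{lemma}\label{lem:walks}
For every integer $0\le n\le\delta$ we have
$(A^n)_{k\ell}=(\tilde A^n)_{k\ell}$.
\end{lemma}

\begin{proof}
Each side is a sum, over the sequences $k=i_0,i_1,\dots,i_n=\ell$, of the
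product of the weights of the steps $(i_{j-1},i_j)$. Suppose that the two
products differ for some sequence. Then one of them is nonzero, and some step
lies in $\delta E$. The steps before the first such step form a walk in $G$
from $k$ to $S$, and those after the last one form a walk in $G$ from $T$ to
$\ell$. Hence $n\ge\delta+1$.
\end{proof}

For $\tau>1$, let $G_\tau$ be the complement of $\{\psi(z):|z|>\tau\}$ in
$\mathbb C$. It is a compact set with $\Omega$ in its interior. Let
\[
 \mu_\tau(f)=\int_{|z|=\tau}|f(\psi(z))|\,|dz| .
\]

\begin{theorem}[Pozza and Tudisco {\cite[Theorem 5.3]{PT}}]\label{thm:main}
Let $A$, $\tilde A$ and $\delta$ be as in Section~\ref{sec:network}. Suppose that
$\mathcal F(A)$ and $\mathcal F(\tilde A)$ lie in the convex continuum $\Omega$,
and that $f$ is analytic on $G_\tau$ for some $\tau>1$. Then
\begin{equation}\label{eq:main}
 \bigl|\bigl(f(A)-f(\tilde A)\bigr)_{k\ell}\bigr|
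 \le\mu_\tau(f)\,\frac2\pi\,\frac{\tau}{\tau-1}
 \Bigl(\frac1\tau\Bigr)^{\delta+2},
\end{equation}
where the right-hand side is zero if $\delta=\infty$.
\end{theorem}

\begin{proof}
Let $R$ and $\tilde R$ be the functions of Lemma~\ref{lem:positive} for $A$ and
$\tilde A$. Put $h=(R-\tilde R)_{k\ell}$ and $g=(R-\tilde R)_{\ell k}$. For large
$|z|$, the Neumann series and Lemma~\ref{lem:walks} give
\[
 h(z)=z\psi'(z)\sum_{n>\delta}\frac{(A^n-\tilde A^n)_{k\ell}}{\psi(z)^{n+1}} .
\]
So the Laurent series of $h$ in $|z|>1$ contains only powers $z^{-n}$ with
$n>\delta$. (If $\delta=\infty$, sums over $n>\delta$ are empty and $h=0$.)

Fix $z$ with $|z|=\tau$ and let $1<\rho<\tau$. Write $\mean{\,\cdot\,}$ for the
average over the circle $|u|=\rho$, and set $K(u)=\sum_{n>\delta}(u/z)^n$.
Averaging term by term gives $\mean{hK}=h(z)$. It also gives
$\mean{\bar gK}=0$, because $1/\bar u=u/\rho^2$ on the circle, so that $\bar gK$
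contains only positive powers of $u$. Thus, with $P=R+R^*$ and
$\tilde P=\tilde R+\tilde R^*$,
\begin{equation}\label{eq:average}
 h(z)=\mean{(h+\bar g)K}=\bigl\langle(P-\tilde P)_{k\ell}\,K\bigr\rangle .
\end{equation}
By Lemma~\ref{lem:positive}, $P$ is positive semidefinite and
$\mean{R}=R(\infty)=I$. Hence
\begin{equation}\label{eq:mass}
 \mean{|P_{k\ell}|}\le\tfrac12\mean{P_{kk}+P_{\ell\ell}}=2,
\end{equation}
and likewise for $\tilde P$. It follows that
$|h(z)|\le4\sum_{n>\delta}(\rho/\tau)^n$. Letting $\rho\to1$, we obtain
\begin{equation}\label{eq:pointwise}
 |h(z)|\le4\,\frac{\tau}{\tau-1}\Bigl(\frac1\tau\Bigr)^{\delta+1},
 \qquad |z|=\tau .
\end{equation}

Finally, substituting $w=\psi(z)$ in \eqref{eq:cauchy}, with
$\Gamma=\partial G_\tau$, gives
\begin{equation}\label{eq:final}
 \bigl|\bigl(f(A)-f(\tilde A)\bigr)_{k\ell}\bigr|
 =\Bigl|\frac1{2\pi i}\int_{|z|=\tau}f(\psi(z))\,h(z)\,\frac{dz}{z}\Bigr|
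 \le\frac{\mu_\tau(f)}{2\pi\tau}\max_{|z|=\tau}|h(z)| .
\end{equation}
Together with \eqref{eq:pointwise}, this is \eqref{eq:main}.
\end{proof}

The signs of the entries play no role. The proof applies to any two complex
matrices whose fields of values lie in $\Omega$, and to any $\delta\ge0$ for
which the conclusion of Lemma~\ref{lem:walks} holds. This is the form needed
for the normalized adjacency and transition matrices of
\cite[Section 5.2]{PT}.

\subsection{A smaller constant and the resolvent function}\label{sec:sharper}
Identity \eqref{eq:average} leaves some freedom in the choice of $K$. We can
use it to make $|K|$ constant, which multiplies the bound by
$\tau/(\tau+1)$.

\begin{corollary}\label{cor:sharper}
Under the assumptions of Theorem~\ref{thm:main},
\[
 \bigl|\bigl(f(A)-f(\tilde A)\bigr)_{k\ell}\bigr|
 \le\mu_\tau(f)\,\frac2\pi\,\frac{\tau^2}{\tau^2-1}
 \Bigl(\frac1\tau\Bigr)^{\delta+2}.
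\]
\end{corollary}

\begin{proof}
We may assume $\delta<\infty$. On $|u|=\rho$, the function $u^\delta h$ contains
only negative powers of $u$. Since $g(\infty)=0$, the function $u^\delta\bar g$
contains only positive ones. So $\mean{(h+\bar g)u^\delta}=0$, and in
\eqref{eq:average} we may replace $K(u)=(u/z)^\delta u/(z-u)$ by
\[
 \Bigl(\frac uz\Bigr)^{\delta}
 \Bigl(\frac{u}{z-u}-\frac{\rho^2}{\tau^2-\rho^2}\Bigr)
 =\Bigl(\frac uz\Bigr)^{\delta}\,\frac{uz}{\tau^2-\rho^2}\,
 \frac{\bar z-\bar u}{z-u}.
\]
This function has modulus $(\rho/\tau)^\delta\rho\tau/(\tau^2-\rho^2)$. Using
\eqref{eq:mass} and letting $\rho\to1$, we get
\begin{equation}\label{eq:sharper}
 |h(z)|\le\frac{4\,|z|^{1-\delta}}{|z|^2-1},
\end{equation}
and \eqref{eq:final} completes the proof.
\end{proof}

The modified kernel is the error of the classical best polynomial approximation
of the Cauchy kernel on a disk; see \cite{Ri}. A bound of the same form as
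\eqref{eq:sharper} is given in \cite[Lemma 5.1]{BKS} for the error of the full
orthogonalization method.

The derivation of \eqref{eq:sharper} does not involve $f$, and it is valid for
all $|z|>1$. For the resolvent function $r_\alpha(A)=(I-\alpha A)^{-1}$ we
therefore need no contour, and no auxiliary parameter such as the
$\varepsilon$ in \cite[Corollary 5.5]{PT}.

\begin{corollary}\label{cor:resolvent}
Let $A$, $\tilde A$, $\delta$ and $\Omega$ be as in Theorem~\ref{thm:main}. Let
$\alpha>0$ satisfy $1/\alpha\notin\Omega$, and put $\tau=|\phi(1/\alpha)|$. Then
\[
 \bigl|\bigl(r_\alpha(A)-r_\alpha(\tilde A)\bigr)_{k\ell}\bigr|
 \le\frac{4\,|\phi'(1/\alpha)|}{\alpha\,(\tau^2-1)}
 \Bigl(\frac1\tau\Bigr)^{\delta}.
\]
If $\Omega$ is the disk $\{|w|\le a\}$, the right-hand side equals
$4(\alpha a)^{\delta+1}/(1-\alpha^2a^2)$.
\end{corollary}

\begin{proof}
For $z=\phi(1/\alpha)$ we have $r_\alpha(A)=\phi'(1/\alpha)R(z)/(\alpha z)$, and
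similarly for $\tilde A$. Now apply \eqref{eq:sharper}, or $h=0$ if
$\delta=\infty$. For the disk, $\phi(w)=w/a$.
\end{proof}

\section{An example}\label{sec:example}
The conclusion of \cite{PT} raises the possibility of replacing the exponent
$\delta+2$ by $\delta+c$ with $c>2$. This cannot be done if the bound is to hold
for all admissible $f$ and $\tau$ with the other factors unchanged.

Let $G$ be the directed path $1\to2\to\dots\to N$ with unit weights, where
$N\ge2$, and delete any one edge. For $k=1$ and $\ell=N$, definition
\eqref{eq:delta} gives $\delta=N-2$. Both adjacency matrices have norm at most
$1$, so we may take the closed unit disk as $\Omega$, with $\psi(z)=z$. For
$f(w)=w^{\delta+1}$ the variation of the entry is $1$, while
$\mu_\tau(f)=2\pi\tau^{\delta+2}$. The right-hand side of \eqref{eq:main} is then
$4\tau/(\tau-1)$. With the exponent $\delta+c$ it would be
$4\tau^{3-c}/(\tau-1)$, which tends to $0$ as $\tau\to\infty$ when $c>2$.

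\section{Conclusion}
The stability theorem for network indices follows from two facts about the
resolvent in the variable $z=\phi(w)$. Distance in the graph gives a zero of
order at least $\delta+1$ at infinity, and convexity gives a positive
semidefinite Hermitian part with known average. Identity \eqref{eq:average}
combines the two into a pointwise estimate, and Cauchy's formula transfers that
estimate to every function analytic on $G_\tau$.

\end{document}
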